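# Passive Key Recovery for xMK-CKKS over Noisy or Fading Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ayli, Harris, Fahs and Assaad run the multi-key scheme xMK-CKKS over a wireless channel by resending the same public keys in every round, and they count the channel as an extra layer of protection. We show that the channel instead exposes the keys. A server that follows the protocol and colludes with nobody recovers every secret key in polynomial time. With receiver noise, $O(\log^3 n)$ rounds suffice, where $n$ is the ring dimension and the number of devices is fixed. Without receiver noise, fading alone suffices after $O(n\log^3 n)$ rounds if there are at least four devices. Polynomially large flooding noise increases these counts only polynomially. The second attack rests on an algebraic theorem: four Ring-LWE secrets can be computed from their public keys and their Gram matrix over the real subfield. The corresponding problem for one key is used as a hardness assumption. The proofs use no number-theoretic heuristics.

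## I. Introduction

In xMK-CKKS [2], each device holds its own ring learning with errors (RLWE) key. Devices encrypt under the sum of the public keys and decrypt jointly. Each decryption share is masked by fresh noise, called flooding noise.

Ayli et al. [1] use this scheme for over-the-air zero-order federated learning. To avoid channel estimation, they send the long-term public keys through the channel again in each round. Every round therefore uses a differently weighted combination of the same secrets, and a public key perturbed by new receiver noise. Section IV-F of [1] argues that RLWE still protects the secrets and that the channel adds further protection.

We ask whether passing the same keys through many channel realizations reveals them to a passive server. It does. Receiver noise and fading each leak through the covariance of the decryption noise, by different mechanisms.

Our results are the following.

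- Receiver noise makes the covariance depend linearly on the key errors. This gives key recovery from polylogarithmically many rounds (Theorem 1).
- Four RLWE public keys and their real Gram matrix yield the four secrets in deterministic polynomial time (Theorem 2).
- Fading reveals this Gram matrix, even to a noiseless receiver. Random device participation on a wired link does the same (Theorem 3).
- For Gaussian randomness, the round count of Theorem 1 is optimal up to logarithms among estimators that use only the noise and channel data (Proposition 1).

Section II compares earlier attacks. Section III fixes the model and Section IV describes the attack. Section V states the guarantees, Section VI evaluates them at the parameters of [1], and Section VII concludes.

## II. Related Work

Li and Micciancio [3] recover a CKKS key from a decryption without flooding. Later attacks choose computations that amplify the noise [4] or cause decryption failures [5], [6], or submit crafted ciphertexts to a validity oracle [7]. Very large flooding is one defense, and [8] avoids its cost by removing the collective public key. Micciancio and Suhl [9] show that small Gaussian flooding can suffice for threshold decryption of fresh ciphertexts. Their ring variant assumes *Known-Covariance RLWE*, which says that a single key stays safe when its covariance is revealed.

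Gentry and Szydlo [10] obtain $f\bar f$ by averaging NTRU signatures and then recover $f$ from $f\bar f$ and the ideal $(f)$. Lenstra and Silverberg [11] give the rigorous version of that algorithm which we use. Closest to Theorem 2 is the work of Fouque et al. [12], who combine a leaked $f\bar f+g\bar g$ with the NTRU public key. From them we borrow the idea of computing a small element modulo $q$ and lifting it. Recovering a basis from its Gram matrix is the module lattice isomorphism problem, studied in rank two in [13], [14]. Gentry–Szydlo is applied to a determinant in [14], as it is here.

**Table I. Key recovery from covariance leakage.**

| | [10] | [12] | [9] | Theorem 2 |
|---|---|---|---|---|
| Public data | Ideal $(f)$ | One NTRU key | One RLWE key | Four RLWE keys |
| Leakage | $f\bar f$ | $f\bar f+g\bar g$ | One covariance | Real Gram matrix |
| Recovery | Efficient | Efficient | Assumed hard | Polynomial time |

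### Why Existing Attacks Do Not Cover This Setting

Our server chooses no ciphertext, plaintext or computation, and every share it sees is flooded. This rules out the attacks of [3]–[7]. Non-Gaussian encryption randomness may leak through higher moments, in the manner of Nguyen and Regev [15], and Gaussian sampling is the usual remedy. Our attacks use only conditional variances, so that remedy does not stop them. The algebraic step of [12] needs the homogeneous NTRU relation, as Section III-C explains.

## III. System Model

### A. Notation and Keys

Let $n$ be a power of two, $R=\mathbb Z[X]/(X^n+1)$, $R_q=R/qR$, and $F$ the fraction field of $R$. We identify a real polynomial modulo $X^n+1$ with its coefficient vector $(x[t])_{0\le t<n}$, extended by $x[t+n]=-x[t]$. Write $\bar x=x(X^{-1})$, and let $[x]_q$ be the centered lift from $R_q$ to $R$.

Multiplication by $x$ is a normal matrix whose transpose is multiplication by $\bar x$. Its eigenvalues are $x(\zeta)$, where $\zeta$ ranges over the roots of $X^n+1$. We use
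$$\|x\|^2=\frac1n\sum_\zeta|x(\zeta)|^2,\qquad \|x\|_\infty\le\frac1n\sum_\zeta|x(\zeta)|,\qquad \|xy\|_\infty\le n\|x\|_\infty\|y\|_\infty .$$
A prime ideal of $R$ is *odd* if it does not contain 2.

**Assumption 1 (keys).** The polynomial $a$ is uniform in $R_q$. For $1\le i\le N$, the secret $s_i$ is uniform in $\{\pm1\}^n$. The coefficients of $e_i$ are i.i.d. from a symmetric law on the integers of $[-\eta,\eta]$, with variance $\sigma_e^2$ and positive mass at 0 and 1. All are independent. The public keys are $b_i=e_i-as_i\bmod q$.

Let $B$ be the $n\times N$ matrix with columns $b_i$ and entries in $\{0,\dots,q-1\}$.

### B. The Server's View

Fix a round and drop its index. Let $h\in\mathbb R^N$ be the gain vector and $|h|$ its Euclidean norm. Put $s_h=\sum_ih_is_i$ and $e_h=\sum_ih_ie_i$. By Eqs. (9) and (14)–(16) of [1], the server receives the aggregated key
$$\tilde b=Bh+w \tag{1}$$
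and later computes the decryption
$$\hat M=\sum_ih_im_i+\varepsilon,\qquad \varepsilon=V(e_h+w)+Us_h+Z, \tag{2}$$
where
$$V=\sum_ih_iv_i,\qquad U=\sum_ih_ie_{1,i}+w_1,\qquad Z=\sum_ih_i(e_{0,i}+e_i^*)+w_0+w_D .$$
The messages $m_i$ are arbitrary scalars, that is, constant polynomials. The polynomials $v_i,e_{0,i},e_{1,i}$ are encryption randomness, $e_i^*$ is flooding noise, and $w,w_0,w_1,w_D$ are receiver noises.

For integer gains and noises, (2) holds exactly unless decryption wraps modulo $q$. Non-integer gains do not commute with modular reduction, so in that case (2) is a correctness claim of [1], which we grant. Our results cover both cases. The server uses only (1), (2), the public keys and the distributions below. The security argument of [1] explicitly allows it to know the public keys.

**Assumption 2 (round randomness).** The gain vector and the fresh polynomials are mutually independent, independent of $a$ and the keys, and i.i.d. across rounds. The gain vector has finite moments of all orders. Each fresh polynomial has i.i.d. symmetric coefficients, subgaussian with parameter at most a constant times their standard deviation. The variances are $\sigma_v^2>0$ for $v_i$, $\sigma_1^2>0$ for $e_{1,i}$, $\sigma_f^2$ for $e_{0,i}+e_i^*$, and $\sigma_w^2\ge0$ for each receiver noise.

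**Assumption 3 (modulus).** We have $q\ge n^6+n^2\sigma_f^2$ and $\log q=n^{O(1)}$. The prime divisors of $q$ satisfy $\sum_{p\mid q}1/p\le n^{-2}$.

Asymptotic statements are for $n\to\infty$. Only $q$ and the laws of $e_{0,i}$ and $e_i^*$ may vary with $n$. Constants may depend on $N$ and the remaining laws. Flooding enters through
$$\lambda=(1+\sigma_f^2/n)^2 .$$

### C. Why Naive Covariance Estimation Fails

Given the keys, $h$ and $w$, the noise $\varepsilon$ has mean zero. Its covariance matrix is multiplication by
$$c=\sigma_v^2|h|^2(e_h+w)\overline{(e_h+w)}+(\sigma_1^2|h|^2+\sigma_w^2)s_h\bar s_h+\sigma_f^2|h|^2+2\sigma_w^2 . \tag{3}$$
On a wired link, $h=(1,\dots,1)$ and $\sigma_w=0$, so $c$ never changes. Averaging then reveals one element of the form $\alpha s\bar s+\beta e\bar e$, where $(s,e)$ is the joint key. Substituting $e\equiv b+as$ gives the value of
$$(\alpha+\beta a\bar a)s\bar s+\beta(as\bar b+\bar a\bar sb)\pmod q .$$
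For NTRU, $b=0$ and one can solve for $s\bar s$. For RLWE, the second term prevents this. Over the air, however, $c$ changes from round to round in a way the server can observe.

## IV. Proposed Attack

The attack has four phases, all performed on a recorded transcript.

### A. Phase 1: Reading the Channel

The public keys act as pilots. With $B^\dagger$ the pseudoinverse, the server computes
$$\hat h=B^\dagger\tilde b,\qquad \hat w=\tilde b-B\hat h .$$

### B. Phase 2: Measuring the Decryption Noise

Let $r$ be $\hat M$ with its constant coefficient set to zero. This removes the messages. Define
$$Y[0]=\frac{(r\bar r)[0]}{n-1},\qquad Y[t]=\frac{(r\bar r)[t]}{n-2}\quad(0<t<n).$$
Appendix C shows that $Y$ is an unbiased estimate of $c$.

### C. Phase 3: Averaging

*With receiver noise.* Equation (3) contains the cross term $e_h\bar w+\bar e_hw$, which is linear in the key errors. The known noise plays the role of the reference wave in holography [16]. Suppose $\Gamma=\mathbb E[|h|^2hh^\top]$ is invertible, put $\varphi(h)=\Gamma^{-1}h$, and form
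$$T_i=\frac{\varphi_i(\hat h)\,Y\hat w}{n\sigma_v^2\sigma_w^2}. \tag{4}$$
This estimates $e_i$.

*Without receiver noise.* Suppose $\sigma_1^2=2\tau\alpha$ and $\sigma_v^2=2\tau\beta$ with $\tau>0$ and positive integers $\alpha,\beta$. The *real Gram matrix* of the keys is
$$G_{ij}=\alpha(s_i\bar s_j+\bar s_is_j)+\beta(e_i\bar e_j+\bar e_ie_j).$$
Its mean over the keys is $G^\circ=2n(\alpha+\beta\sigma_e^2)I$, and (3) becomes $c=|h|^2(\tau h^\top Gh+\sigma_f^2)$.

Call the gain law *diverse* if no nonzero quadratic form vanishes at $h$ almost surely. Examples are nondegenerate Gaussian gains, their integer roundings, and independent nonconstant $\{0,1\}$ gains. For a diverse law, the functions $\tau|h|^2h_i^2$ and $2\tau|h|^2h_ih_j$, $i<j$, are linearly independent in $L^2$. Let $(\psi_{ij})_{i\le j}$ be the dual basis of their span, and form
$$T_{ij}=G^\circ_{ij}+\psi_{ij}(\hat h)\Big(Y-|\hat h|^2\big(\tau\hat h^\top G^\circ\hat h+\sigma_f^2\big)\Big). \tag{5}$$
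This estimates $G_{ij}$.

### D. Phase 4: Key Extraction

If $e_i$ is known, then $s_i=[a^{-1}(e_i-b_i)]_q$.

Suppose instead that the Gram matrix is known. Let $\mathbf s,\mathbf e,\mathbf b$ be the column vectors belonging to the first four devices, and write $G$ for their $4\times4$ block. Define
$$H=\alpha\mathbf s\bar{\mathbf s}^\top+\beta\mathbf e\bar{\mathbf e}^\top,\qquad W=H-H^\top,\qquad \kappa=\alpha+\beta a\bar a,$$
$$Q=[\mathbf s,\bar{\mathbf s},\mathbf e,\bar{\mathbf e}],\qquad \delta=\det Q,\qquad \Delta_{ij}=s_ie_j-s_je_i .$$
Thus $G=H+H^\top$. Let $J$ be the public antisymmetric matrix over $R_q$ defined by $\mathbf y^\top J\mathbf z=\det[\mathbf y,\mathbf z,\mathbf b,\bar{\mathbf b}]$.

**Step 1: recover $H$.** The identity $\det G=(\alpha\beta\delta)^2$ gives $\delta$ up to sign. For each sign, use
$$\kappa\,\delta W\equiv\alpha\beta\,\delta\,(\mathbf b\bar{\mathbf b}^\top-\bar{\mathbf b}\mathbf b^\top)-GJG\pmod q. \tag{6}$$
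Divide by $\kappa$, lift $\delta W$ to $R$, and divide by $\delta$ in $F$. Then $H=(G+W)/2$.

Identity (6) comes from a classical fact. In an oriented Euclidean four-space, an oriented plane is a complex line for exactly one compatible complex structure. Here $G$ supplies the metric and the public keys supply the plane modulo $q$. The single square root $\delta$ fixes the orientation in all residue fields at once, which is why we use four keys.

**Step 2: recover one minor.** We have
$$H_{ik}H_{jl}-H_{il}H_{jk}=\alpha\beta\,\Delta_{ij}\bar\Delta_{kl}. \tag{7}$$
Relabel so that $\Delta=\Delta_{12}\ne0$. Equation (7) gives $\Delta\bar\Delta$ and the six products $\Delta_{ij}\bar\Delta$. From these, compute the ideal $\bar\Delta R$ as in Appendix A. The Gentry–Szydlo algorithm then returns $\bar\Delta$ up to a factor $\pm X^t$.

**Step 3: recover the secrets.** For each of these $2n$ candidates, use
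$$\kappa\,\bar\Delta s_i\equiv H_{i1}\bar b_2-H_{i2}\bar b_1-\beta\bar a\bar\Delta b_i\pmod q. \tag{8}$$
Divide by $\kappa$, lift, and divide by $\bar\Delta$ in $F$. Set $e_i=[b_i+as_i]_q$.

### E. Algorithm

**Algorithm 1 (passive key recovery).**

1. For each of the $K$ rounds, compute $\hat h$, $\hat w$ and $Y$.
2. Compute (4) if $\sigma_w>0$, and (5) otherwise.
3. Split the rounds into $\Theta(\log n)$ equal groups. For each coefficient, take the median of the group means and round it to an integer.
4. Run Phase 4. If it produces several candidates, keep the one with all $\|s_i\|_\infty\le1$ and $\|e_i\|_\infty\le\eta$.
5. If $\sigma_w=0$, obtain each key with $i>4$ by solving, over $F$,
$$Q\,(\alpha\bar s_i,\alpha s_i,\beta\bar e_i,\beta e_i)^\top=(G_{1i},\dots,G_{4i})^\top .$$

The cost is $O(Kn\log n)$ real arithmetic operations and $n^{O(1)}$ further bit operations.

## V. Key-Recovery Analysis

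Assumptions 1–3 apply throughout, except in Theorem 2, which is deterministic.

### A. Preliminary Results

**Lemma 1 (typical keys).** *Fix positive integers $\alpha,\beta$. With probability $1-O(1/n)$ over $a$ and the keys, the following hold.*

*(a) All $|s_i(\zeta)|$ and $|e_i(\zeta)|$ are $O(\sqrt{n\log n})$. Every coefficient of $s_i\bar s_j$ and $e_i\bar e_j$ is within $O(\sqrt{n\log n})$ of its mean.*

*(b) The least singular value of $B$ is at least $q/(n\sqrt N)$.*

*(c) Both $a$ and $\kappa$ are units of $R_q$. Each $s_i$ is the only $x\in R$ with $\|x\|_\infty\le1$ and $\|[b_i+ax]_q\|_\infty\le\eta$.*

*(d) If $N\ge4$, then $\delta\ne0$ and no odd prime ideal contains all $\Delta_{ij}$ with $i<j\le4$.*

*Proof.* See Appendix B. ∎

**Lemma 2 (mean and variance).** *Fix $a$ and keys satisfying Lemma 1. The following hold uniformly over such keys and over $t$.*

*(a) If $\sigma_w>0$ and $\Gamma$ is invertible, then $T_i[t]$ has mean $e_i[t]+o(1)$ and variance $O(\lambda\log^2n)$.*

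*(b) If $\sigma_w=0$ and the gain law is diverse, then $T_{ij}[t]$ has mean $G_{ij}[t]$ and variance $O(\lambda n\log^2n)$.*

*Proof.* See Appendix C. ∎

### B. Recovery Guarantees

**Theorem 1 (receiver noise).** *Let $\sigma_w>0$, and suppose no proper linear subspace contains $h$ almost surely. Then $K=O(\lambda\log^3n)$ rounds suffice for Algorithm 1 to recover every secret key with probability $1-O(1/n)$. If instead $h=(1,\dots,1)$ in every round, the constant weight $\varphi=1/N$ recovers the joint key $\sum_is_i$ with the same guarantee.*

**Theorem 2 (four keys and their Gram matrix).** *Let $\alpha,\beta,\eta$ be positive integers. For $i\le4$, let $s_i,e_i\in R$ satisfy $\|s_i\|_\infty\le1$, $\|e_i\|_\infty\le\eta$ and $b_i\equiv e_i-as_i\pmod q$. Suppose that $\kappa$ is a unit of $R_q$, that $\delta\ne0$, that no odd prime ideal contains all $\Delta_{ij}$, and that*
$$q>96\,n^5\eta^2(\alpha+\beta\eta^2). \tag{9}$$
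*Given the parameters and $(a,\mathbf b,G)$, Steps 1–3 run in deterministic polynomial time. They output at most $4n$ candidates, one of which is $(\mathbf s,\mathbf e)$.*

*Proof.* See Appendix A. ∎

**Theorem 3 (fading alone).** *Let $\sigma_w=0$ and $N\ge4$. Suppose the gain law is diverse and $\sigma_1^2/\sigma_v^2$ is rational. Then $K=O(\lambda n\log^3n)$ rounds suffice for Algorithm 1 to recover every secret key with probability $1-O(1/n)$.*

*Proof of Theorems 1 and 3.* Condition on $a$ and keys satisfying Lemma 1. The hypothesis of Theorem 1 makes $\Gamma$ positive definite. The statistics (4) and (5) do not involve the messages, so they are i.i.d. across rounds.

Let $\sigma^2\ge1$ be the variance bound in Lemma 2. For large $n$, the bias is at most $1/8$. By Chebyshev's inequality, the mean of $\lceil256\sigma^2\rceil$ rounds is within $1/4$ of its integer target with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log n)$ such means has this accuracy with probability at least $1-n^{-2}$. There are $O(n)$ coefficients, so all roundings are correct with probability $1-O(1/n)$.

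For Theorem 1, this gives every $e_i$, and $a$ is a unit. When $h=(1,\dots,1)$, the proof of Lemma 2(a) applies with target $\varphi|h|^2e_h=\sum_ie_i$, which determines $\sum_is_i$.

For Theorem 3, it gives the Gram matrix. Lemma 1 and Assumption 3 supply the hypotheses of Theorem 2 for large $n$. Lemma 1(c) identifies the correct candidate. Since $\delta\ne0$, line 5 of Algorithm 1 determines the remaining keys. ∎

With $\{0,1\}$ gains, Theorem 3 covers wired xMK-CKKS with scalar messages, in which devices join each round independently and use the sum of the participants' keys.

The factor $\lambda$ cannot be removed from the estimation step of Theorem 1.

**Proposition 1 (cost of flooding).** *Suppose the fresh polynomials have real Gaussian coefficients. Any estimator that sees only $(h,w,\varepsilon)$ in each round and outputs $e_1$ with probability at least $1/2$ needs $\Omega(\lambda)$ rounds.*

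*Proof.* See Appendix D. ∎

## VI. Numerical Evaluation

This section evaluates formulas. We have not implemented the attacks.

The nominal variances in [1] are $\sigma_e^2=\sigma_1^2=3.2^2$ and $\sigma_v^2=2/3$, which give $(\alpha,\beta)=(384,25)$. We take $\eta=19$, about six standard deviations. Table II shows that both parameter sets satisfy (9). The divisor condition in Assumption 3 holds if $q$ is prime or a product of a few primes above $2^{35}$.

**Table II. The lifting condition at the parameters of [1].**

| | $n=4096$ | $n=8192$ |
|---|---|---|
| $\log_2q$ used in [1] | 109 | 218 |
| $\log_2q$ sufficient for (9) | 89 | 94 |

The constants in the round counts are large. For a heuristic estimate, which no proof uses, treat all Fourier coefficients as Gaussian and neglect flooding. With $x=\sigma_v^2\sigma_e^2$ and $y=\sigma_1^2$, a coefficient of (4) then has variance about
$$\frac{2\big((x+y)^2+x^2+y^2\big)}{\sigma_v^4\sigma_w^2}\,\mathbb E\big[\varphi_i(h)^2|h|^8\big].$$
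For $N=10$, $h_i\sim\mathcal N(1,1)$ and $\sigma_w=1$, this is roughly $2\times10^6$, independently of $n$. About $2\times10^8$ rounds bring the standard error to $0.1$.

This far exceeds the 7500 rounds simulated in [1], and we do not claim to break runs of that length. It is far below what the stated 128-bit security level would suggest, and a larger ring barely raises it.

## VII. Conclusion

Reusing xMK-CKKS keys across a changing channel reveals them to a passive server. Receiver noise turns the decryption covariance into a linear measurement of the key errors. Fading reveals the Gram matrix, which together with four public keys yields the secrets.

Both attacks average over rounds that share the same keys. Drawing new keys in every round prevents this averaging and adds no uplink traffic, since the protocol already resends the public keys. We have not proved that variant secure. We also leave open whether Theorem 2 has an analogue for two or three keys. The one-key assumption of [9] is unaffected.

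## Appendix A. Correctness of Key Extraction

We prove Theorem 2 using two deterministic polynomial-time algorithms.

- Polynomials over a number field can be factored [17]. In particular, square roots in $F$ can be computed.
- Let $\mathfrak a$ be a nonzero fractional ideal of $R$, and let $g\in F$ be totally positive with $\mathfrak a\bar{\mathfrak a}=gR$. One can find $v$ with $\mathfrak a=vR$ and $v\bar v=g$ whenever such a $v$ exists [11, Theorem 1.3].

All other operations are linear algebra over $\mathbb Z$ or $\mathbb Q$. A branch based on a wrong guess is dropped if a step is undefined or exceeds its time bound. We follow the correct branch.

### A. The Hermitian Gram Matrix

We have $G=QDQ^\top$, where $D$ is block diagonal with blocks $\begin{pmatrix}0&\alpha\\\alpha&0\end{pmatrix}$ and $\begin{pmatrix}0&\beta\\\beta&0\end{pmatrix}$. Hence $\det G=(\alpha\beta\delta)^2$.

Work in $R_q$ and put $\mathbf u=\alpha\mathbf s+\beta\bar a\mathbf e$. On substituting $\mathbf b=\mathbf e-a\mathbf s$, the mixed terms cancel and
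$$\alpha\beta\,\mathbf b\bar{\mathbf b}^\top+\mathbf u\bar{\mathbf u}^\top=\kappa H. \tag{10}$$
The change of variables $(\mathbf s,\mathbf e)\mapsto(\mathbf u,\mathbf b)$ has determinant $\kappa$, and so does its conjugate. Therefore
$$\mathbf u^\top J\bar{\mathbf u}=\det[\mathbf u,\bar{\mathbf u},\mathbf b,\bar{\mathbf b}]=\kappa^2\delta .$$
The form $J$ is alternating and annihilates $\mathbf b$ and $\bar{\mathbf b}$. Adding (10) to its transpose thus gives
$$\kappa^2GJG=(\mathbf u\bar{\mathbf u}^\top+\bar{\mathbf u}\mathbf u^\top)J(\mathbf u\bar{\mathbf u}^\top+\bar{\mathbf u}\mathbf u^\top)=-\kappa^2\delta(\mathbf u\bar{\mathbf u}^\top-\bar{\mathbf u}\mathbf u^\top).$$
Cancel the unit $\kappa^2$. Subtracting from (10) its transpose and multiplying by $\delta$ now gives (6).

The determinant expansion gives $\|\delta\|_\infty\le24n^3\eta^2$. Also $\|W_{ij}\|_\infty\le2n(\alpha+\beta\eta^2)$. By (9), $\|\delta W_{ij}\|_\infty<q/2$, so the lift is exact. Since $\delta\ne0$, Step 1 returns $H$.

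### B. The Minor

Equation (7) is the Cauchy–Binet formula for $H=[\mathbf s,\mathbf e]\operatorname{diag}(\alpha,\beta)[\bar{\mathbf s},\bar{\mathbf e}]^\top$. Since $\delta\ne0$, some $\Delta_{ij}$ is nonzero, and (7) shows which.

Let $\mathfrak c$ be the ideal generated by the known products $\Delta_{ij}\bar\Delta$. The only prime ideal containing 2 is $(1+X)$, which has norm 2. By hypothesis, the $\Delta_{ij}$ therefore generate $(1+X)^\ell R$ for some $\ell\ge0$. Hence
$$\mathfrak c=(1+X)^\ell\bar\Delta R,\qquad 4^\ell=\operatorname{Nm}(\mathfrak c)^2/\operatorname{Nm}(\Delta\bar\Delta).$$
This determines $\ell$ and $\bar\Delta R$.

Apply [11] to $\bar\Delta R$ and $\Delta\bar\Delta$. The output is $\omega\bar\Delta$ with $\omega\in R$ and $\omega\bar\omega=1$. The constant coefficient of $\omega\bar\omega$ is $\|\omega\|^2$, so $\omega=\pm X^t$.

### C. The Secrets

Modulo $q$, we have $s_1b_2-s_2b_1=\Delta$ and $e_1b_2-e_2b_1=a\Delta$. Conjugating these identities gives
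$$H_{i1}\bar b_2-H_{i2}\bar b_1=\bar\Delta(\alpha s_i+\beta\bar ae_i)=\bar\Delta u_i .$$
Together with $\kappa s_i=u_i-\beta\bar ab_i$, this proves (8). Since $\|\bar\Delta s_i\|_\infty\le2n^2\eta<q/2$, this lift is also exact. There are two choices of sign and $2n$ choices of $\omega$, for a total of $4n$ candidates. ∎

## Appendix B. Proof of Lemma 1

**(a)** Apply Hoeffding's inequality to the real and imaginary parts of $s_i(\zeta)$ and $e_i(\zeta)$. Changing one key coefficient changes any coefficient of $s_i\bar s_j$ or $e_i\bar e_j$ by $O(1)$, so McDiarmid's inequality applies to these. Take a union bound over the $O(n)$ quantities.

**(b)** Consider the linear map
$$a\mapsto\big((as_i)[t]\big)_{i\le N,\ 0\le t<N}\in\mathbb Z_q^{N^2}.$$
Its columns indexed by $0,N,\dots,(\lfloor n/N\rfloor-1)N$ involve disjoint key coefficients. They are therefore independent and uniform in $\{\pm1\}^{N^2}$.

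Every prime $p\mid q$ is odd, so a proper subspace of $\mathbb F_p^{N^2}$ contains at most half of the sign vectors. The columns thus span $\mathbb F_p^{N^2}$ except with probability $e^{-\Omega(n)}$. There are at most $\log_2q$ such primes, so the map is onto except with probability $e^{-\Omega(n)}$.

Given keys for which it is onto, the top $N\times N$ block of $B$ has independent uniform entries. Fix all but one of its columns and choose a unit vector orthogonal to them. This vector has a coordinate of size at least $N^{-1/2}$. Hence the remaining column is within $q/n$ of the span of the others with probability at most $2\sqrt N/n+1/q$. If all $N$ such distances exceed $q/n$, the least singular value of the block, and hence of $B$, is at least $q/(n\sqrt N)$.

**(c)** Let $\mathfrak p$ lie above $p\mid q$. For large $n$, $p\nmid\beta$. Fix all coefficients of $a$ except $a[0]$. Modulo $\mathfrak p$, the elements $a$ and $\kappa$ are polynomials in $a[0]$ of degrees one and two. One of them vanishes with probability at most $3/p$. At most $n$ prime ideals lie above $p$, so Assumption 3 bounds the total failure probability by $3/n$.

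A second short solution would give $x\ne0$ with $\|x\|_\infty\le2$ and $\|[ax]_q\|_\infty\le2\eta$. For fixed $x$, the product $ax$ is uniform on $xR_q$, whose index is at most $|\operatorname{Nm}(x)|\le(2n)^n$. A union bound gives probability at most $(10n(4\eta+1)/q)^n$.

**(d)** Let $\rho<1$ be the largest point mass in the coefficient laws of $s_i$ and $e_i$.

*The determinant.* We use the subspace argument of [18]. The rows of $Q$ preceding row $i$ lie in an $F$-hyperplane. Row $i$ lies in it only if
$$f_1s_i+f_2\bar s_i+f_3e_i+f_4\bar e_i=0$$
for a fixed nonzero $f\in F^4$. Suppose $(f_1,f_2)\ne0$; the other case is symmetric.

The map $x\mapsto f_1x+f_2\bar x$ is linear over the real subfield and cannot vanish at both 1 and $X$. Its rank over $\mathbb Q$ is therefore at least $n/2$. Choose $n/2$ monomials with independent images, and fix $e_i$ and all other coefficients of $s_i$. At most one choice of the remaining coefficients solves the equation. Thus $\Pr(\delta=0)\le4\rho^{n/2}$.

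*Anti-concentration.* Modulo an odd prime ideal $\mathfrak p$, the element $X$ has order $2n$. Hence $\operatorname{Nm}\mathfrak p>2n$, and the elements $\pm X^t$, $0\le t<n$, are distinct modulo $\mathfrak p$. We claim that, uniformly in $\mathfrak p$ and $y$,
$$\Pr(s_i\equiv y\bmod\mathfrak p)=O(1/n),\qquad \Pr(e_i\equiv y\bmod\mathfrak p)=O(1/n). \tag{11}$$

Let $m$ coefficients be uniform on $\{0,1\}^m$ or $\{\pm1\}^m$, with the others fixed. Two choices at Hamming distance one or two are incongruent modulo $\mathfrak p$. The radius-one balls around the solutions are thus disjoint, and the probability is at most $1/(m+1)$.

For $s_i$, take $m=n$. The coefficient law of $e_i$ is a mixture containing a fair $\{0,1\}$ bit with some weight $\theta>0$. Condition on the positions that use this component and on the values elsewhere. Then $m$ is binomial with parameters $(n,\theta)$, and $\mathbb E[1/(m+1)]\le1/(\theta(n+1))$. This proves (11).

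*The minors.* A nonzero element with coefficients at most $2n\eta$ in size has norm at most $(2n^2\eta)^n$. It therefore lies in $O(n)$ odd prime ideals. Apply this to $s_1\ne0$. By (11), some odd prime ideal contains all of $s_1,e_1,s_2$ with probability $O(n\cdot n^{-2})$. Also $\Pr(\Delta_{12}=0)\le\rho^n$, since that event determines $e_2$ from $s_1,s_2,e_1$.

Condition on the first two keys, outside these two events. For each of the $O(n)$ odd prime ideals $\mathfrak p$ containing $\Delta_{12}$, some $j\in\{1,2\}$ has $(s_j,e_j)\not\equiv(0,0)$. The events $\Delta_{j3}\in\mathfrak p$ and $\Delta_{j4}\in\mathfrak p$ are independent, and each has probability $O(1/n)$ by (11). A union bound gives $O(1/n)$. ∎

## Appendix C. Proof of Lemma 2

Put $L=(n+\sigma_f^2)\log n$, so that $L^2=\lambda n^2\log^2n$, and let $c_{\max}=\max_\zeta c(\zeta)$. Each $w(\zeta)$ is subgaussian with parameter $O(\sqrt n)$. By (3) and Lemma 1(a), $\mathbb E\,c_{\max}^k=O(L^k)$ for every fixed $k$. Polynomial factors in $|h|$ are absorbed below by Hölder's inequality.

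### A. The Statistic $Y$

Condition on $h$ and $w$. Each term of $(\varepsilon\bar\varepsilon)[t]=\sum_{j=0}^{n-1}\varepsilon[j]\varepsilon[j-t]$ has mean $c[t]$. Deleting $\varepsilon[0]$ removes one term if $t=0$ and two otherwise. Hence $\mathbb E[Y\mid h,w]=c$.

If $\xi$ has independent standardized entries with bounded fourth moments, expanding the square gives
$$\operatorname{Var}(\xi^\top\Theta\xi)=O(\|\Theta\|_{\mathrm F}^2). \tag{12}$$
Write $\varepsilon=A\xi$ in this way. Then $AA^\top$ is multiplication by $c$, so $\|A\|_{\mathrm{op}}^2=c_{\max}$.

For fixed $y$, we have $\langle y,Y\rangle=\langle y'r,r\rangle/(n-2)$, where $y'$ is $y$ with its constant coefficient scaled by $(n-2)/(n-1)$. Multiplication by $y'$ has Frobenius norm at most $\sqrt n\|y\|$, and $r$ is an orthogonal projection of $\varepsilon$. Thus (12) gives
$$\operatorname{Var}(\langle y,Y\rangle\mid h,w)=O(c_{\max}^2\|y\|^2/n). \tag{13}$$

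### B. With Receiver Noise

Let $P$ project onto the column space of $B$, with orthonormal basis $p_1,\dots,p_N$. Then $\hat w=w-Pw$, and every fixed moment of $\|Pw\|$ is $O(1)$.

*Replacing $\hat h$ by $h$.* By Lemma 1(b), $|\hat h-h|\le n\sqrt N\|Pw\|/q$. Also
$$|(Y\hat w)[t]|\le\|Y\|_\infty\sqrt n\,\|w\|\le\frac{\sqrt n\,\|\varepsilon\|^2\|w\|}{n-2}.$$
Each coefficient of $\varepsilon$ is conditionally subgaussian with parameter $O(\sqrt{c_{\max}})$, so the right side has fourth moment $O((nL)^4)$. Replacing $\varphi_i(\hat h)$ by $\varphi_i(h)$ therefore changes $T_i[t]$ by $O(nL/q)=o(1)$ in root mean square. We make this replacement.

*Mean.* Write
$$c=c_0+\sigma_v^2|h|^2(e_h\bar w+\bar e_hw+w\bar w),$$
where $c_0$ does not depend on $w$. Terms odd in $w$ have mean zero. Moreover, $\mathbb E[\bar ww]=n\sigma_w^2$ and $\mathbb E[w^2]=\sigma_w^2\sum_{t<n}X^{2t}=0$. Since $Pw=\sum_j\langle w,p_j\rangle p_j$, we obtain
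$$\mathbb E[Y\hat w\mid h]=\sigma_v^2\sigma_w^2|h|^2\Big(ne_h-\sum_{j=1}^N(e_h\bar p_j+\bar e_hp_j)p_j\Big).$$
As $\frac1n\sum_\zeta|p_j(\zeta)|^2=1$, the coefficients of the last sum have size at most $2N\max_\zeta|e_h(\zeta)|=O(|h|\sqrt{n\log n})$. By the definition of $\varphi$, $\mathbb E[\varphi_i(h)|h|^2e_h]=e_i$. The bias is therefore $O(\sqrt{\log n/n})$.

*Variance.* We have $(Y\hat w)[t]=\langle X^t\overline{\hat w},Y\rangle$. By (13), its variance given $h,w$ is $O(c_{\max}^2\|w\|^2/n)$, which has expectation $O(L^2)$.

Its conditional mean is $(cw)[t]-(c\cdot Pw)[t]$. The second term is at most $c_{\max}\|Pw\|$ in size, so it has second moment $O(L^2)$. For the first term, condition on $h$ and treat its three kinds of summand separately.

- The linear term $(c_0w)[t]$ has second moment $\sigma_w^2\|c_0\|^2=O((1+|h|)^8L^2)$.
- The terms $(e_h\bar ww)[t]$ and $(\bar e_hw^2)[t]$ are quadratic forms in $w$ whose matrix entries are $O(|h|)$. Their traces and Frobenius norms are $O(n|h|)$. By (12), their second moments are $O(n^2|h|^2)$.
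- The substitution $w\mapsto Xw$ preserves the law of $w$ and multiplies $w^2\bar w$ by $X$. All coefficients of $w^2\bar w$ thus have the same second moment, namely $n^{-2}\sum_\zeta\mathbb E|w(\zeta)|^6=O(n^2)$.

Altogether, $\mathbb E\,T_i[t]^2=O(L^2/n^2)=O(\lambda\log^2n)$.

### C. Without Receiver Noise

Here $\hat h=h$ by Lemma 1(b). Given $h$, the large bracket in (5) has mean $\tau|h|^2h^\top(G-G^\circ)h$. The duality of the $\psi_{ij}$ gives $\mathbb E\,T_{ij}=G_{ij}$.

By Lemma 1(a), the coefficients of this conditional mean are $O(|h|^4\sqrt{n\log n})$. By (13) with $y=X^t$, the conditional variances are $O(c_{\max}^2/n)$. Since $\psi_{ij}$ is a fixed polynomial,
$$\operatorname{Var}T_{ij}[t]=O(n\log n+L^2/n)=O(\lambda n\log^2n).\qquad∎$$

## Appendix D. Proof of Proposition 1

Given the keys, $h$ and $w$, the noise $\varepsilon$ is Gaussian with covariance eigenvalues $c(\zeta)$. A round with $h=0$ carries no information about the keys. For $h\ne0$, compare with $\mathcal N(0,zI)$, where $z=\sigma_f^2|h|^2+2\sigma_w^2$ does not depend on the keys. We may assume $\sigma_f>0$, since otherwise $\lambda=1$ and the claim is only that $K\ge1$.

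Put $x_\zeta=c(\zeta)/z-1$. By (3) and Cauchy–Schwarz,
$$0\le x_\zeta\le\sigma_f^{-2}\Big(\sigma_v^2|e_h(\zeta)+w(\zeta)|^2+(\sigma_1^2|h|^2+\sigma_w^2)\sum_i|s_i(\zeta)|^2\Big).$$
Averaging over the keys as well gives $\mathbb E\,x_\zeta^2=O(n^2/\sigma_f^4)$. The relative entropy between the two Gaussians is
$$\frac12\sum_\zeta\big(x_\zeta-\ln(1+x_\zeta)\big)\le\frac14\sum_\zeta x_\zeta^2 .$$
The pair $(h,w)$ is independent of the keys, and the rounds are independent given the keys. The mutual information between the keys and $K$ rounds of observations is therefore $O(Kn^3/\sigma_f^4)$.

A guess independent of $e_1$ succeeds with probability at most $\rho^n$, with $\rho$ as in Appendix B. By data processing, success with probability $1/2$ requires mutual information at least $\frac n2\ln(1/\rho)-\ln2$. Hence $K=\Omega(\sigma_f^4/n^2)$. Together with $K\ge1$, this gives $K=\Omega(\lambda)$. ∎
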